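# Tight Bounds on the Global Latent Variable of Projective Relational Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Jaeger and Schulte showed that a distribution over relational structures of size $k$ extends to a projective family exactly when it is a finite mixture of domain sampling distributions. The global latent variable in its Aldous–Hoover–Kallenberg representation can therefore be given finitely many values. We determine how many values are needed, for undirected graphs and for every fixed signature with a non-unary relation. Let $w_k$ be the number of structures on $k$ labeled elements. For exact representation the worst case is $(1+o(1))\,w_k/k!$. This is one value for almost every isomorphism class, so Carathéodory's bound is asymptotically attained. For representation within a fixed total variation distance $0<\epsilon\le 1/16$ the worst case is $w_k\big((2\ln(1/\epsilon)+o(1))/k^2\big)^k$. Both lower bounds hold against components of unlimited complexity, and both are attained by mixtures of deterministic block models.

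## 1 Introduction

A generative relational model is projective if the probability of a query about given individuals does not depend on the size of the surrounding domain. Jaeger and Schulte [2020] identified the projective models with a class of latent variable models, which they call AHK models. An AHK model has local variables, attached to individuals and small sets of individuals, and one global variable $U_\emptyset$ shared by the whole domain.

Stochastic block models, latent position models and graphons with fixed parameters use only local variables. The marginals of such models on $k$ individuals are the *domain sampling distributions*, which arise by sampling from one large world. The characterization theorem states that the marginal of any projective model is a finite mixture of these. For a fixed $k$, the global variable thus only has to select one of finitely many components.

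The theorem does not say how many components are needed. Carathéodory's theorem bounds their number by the number $g_k$ of isomorphism classes of worlds of size $k$, and there is reason to hope for much less. For graphs, the domain sampling distributions already form a set of dimension $(1-o(1))g_k$ inside a simplex of dimension $g_k-1$ [Erdős et al., 1979]. Counting parameters therefore does not even exclude that two components always suffice.

In this paper we show that Carathéodory's bound cannot be improved by any constant factor. We then determine how much is saved by allowing an error. For graphs, the worst-case number of bits in the global variable is

$$\binom k2-\log_2 k!+o(1)$$

for exact representation, and

$$\binom k2-2k\log_2k+k\log_2\!\big(2\ln(1/\epsilon)\big)+O(k^{4/5})$$

if every query about $k$ individuals is to be answered within a fixed $\epsilon\le 1/16$. The first two terms of the second formula remain valid for every fixed $\epsilon<1$. Even a very rough approximation can thus require a global variable nearly as long as the adjacency matrix being generated.

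## 2 Related Work

We know of no earlier determination of the number of components in the relational setting. The closest results, and several of our tools, come from four areas.

**Exchangeability.** AHK models derive from the representation theory of exchangeable arrays [Aldous, 1981; Kallenberg, 2005]. Lauritzen et al. [2019] study the geometry of the finite marginals of exchangeable graphs. We use the finite mixture statement in the form given by Jaeger and Schulte [2020].

**Moment Problems.** For unary signatures our exact question is a truncated moment problem. A single unary relation needs only $\lfloor k/2\rfloor+1$ components, about half of Carathéodory's bound [Karlin and Shapley, 1953]. When the number of variables grows, the dimension bound can be asymptotically tight. This was shown for completely positive matrices by Bomze et al. [2015], and for polynomial moments by di Dio and Kummer [2021]. From this literature we take the idea of using a nonnegative functional with finitely many zeros [di Dio and Schmüdgen, 2018]. In our problem the signature is fixed, and the components range over an infinite-dimensional space.

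**Subgraph Densities.** Block models are determined by finitely many subgraph densities [Lovász and Sós, 2008], and forcing structure through polynomials in rooted densities is an established technique [Lovász and Szegedy, 2011]. Grzesik et al. [2024] force any given model with $q\ge2$ blocks by subgraphs on $4q^2-q$ vertices. We need constraints on only $k$ elements that force $k$ blocks while admitting almost every deterministic block structure. The largest possible density of a single typical graph is studied by Yuster [2019] and Fox et al. [2021]. We borrow from this work on inducibility the device of identifying vertices by their adjacencies to a small set.

**Soft Covering.** Approximating a mixture by a random sample of its components, after discarding outcomes of unusually high likelihood, is a standard method in information theory [Wyner, 1975; Han and Verdú, 1993; Cuff, 2013]. Our upper bound uses it. The new ingredient is a sharp likelihood bound that holds for all AHK models.

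## 3 Background

### 3.1 Basic Definitions

**Signatures and Worlds.** We write $[n]=\{1,\dots,n\}$ and fix a finite relational signature of maximal arity $a\ge2$. An *$n$-world* assigns a truth value to every atom with arguments in $[n]$. The set of $n$-worlds is $\Omega^{(n)}$. All statements and proofs also apply in the *graph setting*, where $a=2$ and the worlds are the undirected graphs without loops.

Let $w_n=|\Omega^{(n)}|$. Then $\ln w_n$ is asymptotic to a positive multiple of $n^a$. The number $g_k$ of isomorphism classes of $k$-worlds satisfies

$$g_k=(1+o(1))\,w_k/k!\tag{1}$$

(see [Fagin, 1977], and [Harary and Palmer, 1973] for graphs). Asymptotic notation refers to $k\to\infty$. Unless stated otherwise, implied constants depend only on the signature.

We fix a relation $r$ of arity at least two and abbreviate $r(i,l,\dots,l)$ by $R(i,l)$. In a uniformly random world the values $R(i,l)$ with $i\neq l$ are fair bits. Values belonging to different unordered pairs $\{i,l\}$ are independent.

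**Substructures.** A tuple $\mathbf i$ of $k$ distinct elements of a world $\omega$ induces a $k$-world $\omega\downarrow\mathbf i$, in which the $h$th entry of $\mathbf i$ is renamed $h$. The worlds obtained in this way *embed* in $\omega$. Choosing $\mathbf i$ uniformly at random gives the frequency distribution $P^{(k)}(\cdot\mid\omega)$.

**Distributions.** A distribution $Q$ on $\Omega^{(k)}$ is *exchangeable* if it is constant on isomorphism classes. It is *extendable* if, for every $n>k$, it is the marginal of an exchangeable distribution on $\Omega^{(n)}$. It is a *domain sampling distribution* if $Q=\lim_n P^{(k)}(\cdot\mid\omega_n)$ for some worlds $\omega_n\in\Omega^{(n)}$. Total variation distance is

$$\|Q-Q'\|=\max_A|Q(A)-Q'(A)|=\sum_\omega\big(Q(\omega)-Q'(\omega)\big)^+.$$

### 3.2 AHK Models

An *AHK model* $\mathbf f$ generates a world on $\mathbb N$ from independent uniform variables $U_I\in[0,1]$, one for each $I\subset\mathbb N$ with $|I|\le a$. The atoms whose set of arguments is exactly $I$ receive their truth values from a measurable function of $(U_{I'})_{I'\subseteq I}$. This function depends only on $|I|$ and is equivariant under permutations of $I$. We write $U_i$ for $U_{\{i\}}$, and $\mathbf f\downarrow[n]$ for the marginal on $[n]$. These marginals are exchangeable.

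An *AHK$^-$ model* is one that does not use $U_\emptyset$. In an AHK$^-$ model, the subworlds on disjoint sets are independent.

**Theorem 1** [Jaeger and Schulte, 2020]. *Let $Q$ be an exchangeable distribution on $\Omega^{(k)}$, where $k\ge a$.*

1. *$Q$ is a domain sampling distribution if and only if $Q=\mathbf f\downarrow[k]$ for an AHK$^-$ model $\mathbf f$.*
2. *The following are equivalent: $Q$ is extendable; $Q=\mathbf f\downarrow[k]$ for an AHK model $\mathbf f$; $Q$ is a finite mixture of domain sampling distributions.*

## 4 Mixture Numbers

**Definition 1.** Let $Q$ be extendable and $\epsilon\ge0$. The *mixture number* $m_\epsilon(Q)$ is the least $m$ for which some mixture $Q'$ of $m$ domain sampling distributions satisfies $\|Q-Q'\|\le\epsilon$. Its maximum over all extendable $Q$ on $\Omega^{(k)}$ is denoted $m_\epsilon(k)$.

By Theorem 1, these mixtures $Q'$ are exactly the marginals of AHK models that read $U_\emptyset$ only through a partition of $[0,1]$ into $m$ cells. The mixture number is thus the number of values the global variable must have. Exchangeable distributions lie in an affine space of dimension $g_k-1$, so Carathéodory's theorem gives

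$$m_\epsilon(k)\le m_0(k)\le g_k.\tag{2}$$

Our lower bounds use mixtures of very simple components.

**Definition 2.** The *blow-up* of an $N$-world $H$ is the following AHK$^-$ model. Each $i\in\mathbb N$ draws a uniform element $\phi(i)\in[N]$, determined by $U_i$. An atom is true if its image under $\phi$ is true in $H$. The marginal of this model on $[k]$ is denoted $B_H$.

A blow-up is a block model with $N$ equal blocks and no randomness beyond the block assignment. Mixing many different blow-ups does not by itself produce a large mixture number.

**Example 1.** Let $Q$ be the average of $B_H$ over all $H\in\Omega^{(N)}$. Conditional on $\phi(1),\dots,\phi(k)$ being distinct, the generated world is uniform on $\Omega^{(k)}$. So $Q$ is within $\binom k2/N$ of the uniform distribution, which is a domain sampling distribution. Hence $m_\epsilon(Q)=1$ as soon as $N\ge k^2/(2\epsilon)$.

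## 5 The Size of the Global Variable

### 5.1 Exact Representations

**Definition 3.** A $k$-world is *balanced* if for all $i\ne j$

$$0.3k\le|\{l\in[k]:R(i,l)\ne R(j,l)\}|\le0.7k.$$

In a uniformly random world, this count differs by at most two from a binomial variable with parameters $k-2$ and $1/2$. By Hoeffding's [1963] inequality and a union bound, all but a fraction $e^{-\Theta(k)}$ of the $k$-worlds are balanced.

**Theorem 2.** *Let $k$ be sufficiently large, and let $Q^*$ be the average of $B_H$ over all balanced $H\in\Omega^{(k)}$. Then $m_0(Q^*)$ equals the number of isomorphism classes of balanced $k$-worlds. Consequently,*

$$m_0(k)=(1-o(1))\,g_k=(1+o(1))\,\frac{w_k}{k!}.$$

The distribution $Q^*$ picks a balanced $k$-world and samples $k$ of its elements with replacement. We show that it satisfies three linear equations which every component of every decomposition must inherit. These equations prevent a component from generating two non-isomorphic balanced worlds. The proof is in Appendix A.

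### 5.2 Approximate Representations

The equations behind Theorem 2 are lost when an error is allowed. Moreover, $Q^*$ generates a balanced world only when no element is drawn twice, which is exponentially unlikely. The next example gives the intuition for what happens at a fixed error.

**Example 2.** Consider the blow-up of a typical $N$-world, with $N$ of order $k^2$. The $k$ draws are distinct with probability about $e^{-k^2/(2N)}$, and this part of the distribution is spread over roughly $N^k$ worlds. The rest lies on worlds with two indistinguishable elements, which form an exponentially small fraction of $\Omega^{(k)}$. An approximation with error $\epsilon$ cannot ignore the first part once $N$ exceeds $k^2/(2\ln(1/\epsilon))$. There is room in $\Omega^{(k)}$ for about $w_k/N^k$ disjoint sets of size $N^k$.

In this example, a model can concentrate on fewer worlds only by producing more duplicated elements. We show that no projective model has an asymptotically better trade-off, provided that near-duplicates are also counted.

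**Definition 4.** Two elements $i\ne j$ of a $k$-world $\omega$ are *close* if $R(i,l)\ne R(j,l)$ for fewer than $k^{3/4}$ elements $l\notin\{i,j\}$. The *redundancy* $\ell(\omega)$ is the least size of a set of elements that meets every close pair.

**Proposition 1.** *Let $k$ be sufficiently large. For $\lambda\ge\ln16$ put*

$$\theta_\lambda(\omega)=\Big((1+k^{-1/5})\,2^{\ell(\omega)}\,\frac{2\lambda}{k^2}\Big)^k.$$

*Then every extendable distribution $P$ on $\Omega^{(k)}$ satisfies*

$$P\big(\{\omega:P(\omega)\ge\theta_\lambda(\omega)\}\big)\le e^{-\lambda}+k^2e^{-\sqrt k}.$$

Both directions of our second theorem depend on this proposition.

**Theorem 3.** *Let $\lambda=\ln(1/\epsilon)$. Uniformly for $\ln16\le\lambda\le k^{1/4}$,*

$$m_\epsilon(k)=w_k\Big(\frac{2\lambda}{k^2}\Big)^k e^{\pm O(k^{4/5})}.$$

*The lower bound holds in the wider range $k^{-1/4}\le\lambda\le k^{1/4}$. It is attained by a uniform mixture of blow-ups of worlds of size $(1+o(1))k^2/(2\lambda)$.*

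The proofs are in Appendix B. For the lower bound we choose the blown-up worlds at random, but so few of them that the collapse in Example 1 does not occur. The main step shows that no AHK$^-$ model can stand in for more than $e^{O(k^{1/3})}$ of them, even if it is designed after the choice has been made.

Since $m_\epsilon(k)$ is nonincreasing in $\epsilon$, we also obtain the following.

**Corollary 1.** *For every fixed $0<\epsilon<1$ we have $m_\epsilon(k)=e^{\pm O(k)}\,w_k/(k!)^2$, with an implied constant that may depend on $\epsilon$.*

## 6 Discussion

Theorem 2 and Corollary 1 show that allowing a constant error saves one further factor of $k!$, up to a factor exponential in $k$. Since $\ln w_k$ has order $k^a$, the global variable needs $(1-o(1))\log_2w_k$ bits in both cases. This limits every architecture that combines a discrete global code with independent local variables, regardless of the functions used to decode them.

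The most evident limitation of AHK$^-$ models is the independence of disjoint subworlds. It implies that, in a mixture of $m$ components, the joint distribution of the two halves of a $k$-world is a matrix of rank at most $m$. This rank never exceeds $g_{\lfloor k/2\rfloor}$. For graphs, the rank argument can therefore certify at most $2^{(1/8+o(1))k^2}$ components, whereas the true number is $2^{(1/2-o(1))k^2}$.

The exact lower bound does not depend on zero probabilities. The domain sampling distributions form a compact set, and so do their mixtures with at most $m$ components. Every extendable $Q$ sufficiently near $Q^*$ therefore has $m_0(Q)\ge m_0(Q^*)$. This includes strictly positive distributions, obtained by mixing in a little of the uniform distribution.

Small mixtures do suffice when the queries are known in advance. By Carathéodory's theorem, the probabilities of any $L$ given queries can be matched exactly with $L+1$ components. Our bounds measure the cost of a generative model that must serve all queries. They are worst-case and asymptotic, and they do not determine the mixture numbers for small sizes such as $k=4$ or $k=5$.

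## 7 Conclusion

We have determined how far the finite mixture statement in the characterization of projective models can be strengthened. For exact representation, the dimension bound is asymptotically optimal. For approximate representation, the number of components is governed by the birthday problem, and deterministic block models are extremal.

Two ranges of the error remain open. For fixed $\epsilon>1/16$ we have not determined the term of order $k$ in $\ln m_\epsilon(k)$. For $\epsilon$ exponentially small in $k$, we do not know how the value in Theorem 3 passes into the value in Theorem 2.

# Appendix

Throughout, $k$ is sufficiently large in terms of the signature.

## A Proofs for Section 5.1

**Proof of Theorem 2.**

*Distances.* Let $\mathbf f$ be an AHK$^-$ model, and consider the world it generates on $\mathbb N$. For $l>\max(i,j)$ let

$$X_{ijl}=\mathbb 1[R(i,l)\ne R(j,l)].$$

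This is a function of $U_i,U_j,U_l,U_{\{i,l\}},U_{\{j,l\}}$, and the function does not depend on $l$. Put $d_{ij}=E[X_{ijl}\mid U_i,U_j]$. Given the latent variables indexed by subsets of $[t]$, the vectors $(X_{ijl})_{i,j\le t}$ for $l>t$ are i.i.d. with mean $(d_{ij})_{i,j\le t}$. This has two consequences.

First, $d_{ij}$ is almost surely the limiting frequency of the $l$ with $R(i,l)\ne R(j,l)$. So $d$ is a pseudometric, and the world together with $d$ is exchangeable. We write $i\sim j$ for the equivalence relation $d_{ij}=0$.

Second, let $Z$ be an event about the subworld on $[t]$, and let $F$ be a polynomial of degree at most $k-t$ in the $d_{ij}$ with $i,j\le t$. Then $E[\mathbb 1_ZF]$ is a linear function of $\mathbf f\downarrow[k]$, with coefficients that do not depend on $\mathbf f$. To see this, replace the factors $d_{ij}$ of each monomial by variables $X_{ijl}$, using a different $l\in[k]\setminus[t]$ for each factor. This leaves the expectation unchanged.

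*Three functionals.* Let $\Gamma$ be the set of multiples of $1/k$ in $[0.3,0.7]$, and let

$$q(x)=\prod_{\gamma\in\Gamma}(1-x/\gamma).$$

Then $q(0)=1$, the zeros of $q$ are the points of $\Gamma$, and $q$ has degree $h\le0.4k+1$. Let $Z$ be the event that some atom with arguments in $[a+1]$ changes its truth value when one occurrence of the argument $1$ is replaced by $2$. Define

$$\begin{aligned}
\Phi_1&=E\big[d_{12}\,q(d_{12})^2\big],\\
\Phi_2&=E\big[(q(d_{12})-\tfrac1k)(q(d_{13})-\tfrac1k)\big]=E\Big[\big(E[q(d_{12})\mid U_1]-\tfrac1k\big)^2\Big],\\
\Phi_3&=E\big[\mathbb 1_Z\,q(d_{12})^2\big].
\end{aligned}$$

The two expressions for $\Phi_2$ agree because $d_{12},d_{13},\dots$ are i.i.d. given $U_1$. Since $2h+3\le2h+a+1\le k$, each $\Phi_i$ is a linear function of $\mathbf f\downarrow[k]$. Each is nonnegative on all domain sampling distributions.

In the blow-up of a balanced $k$-world, $d_{ij}$ is zero if $\phi(i)=\phi(j)$, and lies in $\Gamma$ otherwise. Hence $q(d_{12})=\mathbb 1[\phi(1)=\phi(2)]$, and all three functionals vanish. They therefore vanish at $Q^*$. By nonnegativity, they also vanish at every component of positive weight in any decomposition of $Q^*$ into domain sampling distributions.

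*The components.* Let $\mathbf f$ be an AHK$^-$ model for such a component. By exchangeability and countability, the following hold almost surely for all elements simultaneously.

- Since $\Phi_1=0$, every $d_{ij}$ lies in $\Gamma\cup\{0\}$. Thus $q(d_{ij})=\mathbb 1[i\sim j]$.
- Since $\Phi_2=0$, we have $\Pr(1\sim2\mid U_1)=1/k$. By the law of large numbers, every equivalence class has limiting frequency $1/k$. So there are at most $k$ classes.
- Since $\Phi_3=0$, replacing one argument of an atom by an equivalent element preserves its truth value. Such a replacement involves at most $a+1$ elements, so it is covered by $Z$. Truth values thus depend only on the classes of the arguments.

If $k$ elements induce a balanced world, the third property shows that they are pairwise inequivalent. They then represent all the classes, and the world they induce is isomorphic to the quotient by $\sim$. So almost surely all balanced $k$-element subworlds are isomorphic.

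Suppose that $\mathbf f\downarrow[k]$ gave positive probability to two non-isomorphic balanced worlds. By independence, with positive probability one would appear on $[k]$ and the other on $\{k+1,\dots,2k\}$, a contradiction. Each component therefore gives positive probability to at most one isomorphism class of balanced worlds.

*Counting.* Let $b_k$ be the number of these classes. Since $B_H(H)\ge k^{-k}$, the distribution $Q^*$ gives positive probability to all of them, so $m_0(Q^*)\ge b_k$. Equality holds because $B_H$ depends only on the isomorphism class of $H$. Finally, $b_k\ge(1-o(1))w_k/k!$ because almost all worlds are balanced. Together with (1) and (2) this proves the theorem. $\square$

## B Proofs for Section 5.2

We abbreviate $\kappa=k^{-1/5}$.

### B.1 The Likelihood Bound

**Proof of Proposition 1.** Generate $\omega$ from an AHK model with marginal $P$. Let $s=\lceil k^{3/4}\rceil$ and $n=k-s$. Let $V$ collect the latent variables indexed by subsets of $[s]$, including $U_\emptyset$. For $s<i\le k$ define the *trace*

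$$\tau_i=(R(i,1),\dots,R(i,s)).$$

Given $V$, the $n$ traces are i.i.d. with a law $\pi$ that depends on $V$. Let $n-c$ be the number of distinct traces, and let $\sigma=\pi(\{\tau_{s+1},\dots,\tau_k\})$. Put

$$y_i=\max(\pi(\tau_i),k^{-3}),\qquad x=\exp E[\ln y_k\mid V],\qquad t=3k^{-1/4}\ln k.$$

Then $k^{-3}\le x\le1$ and $t=o(\kappa)$. We consider three events.

**(G1)** $P(\omega)\le e^{\sqrt k}\prod_i\pi(\tau_i)$.

Let $\mu$ be the unconditional law of the trace sequence $\tau$. Since $\tau$ is a function of $\omega$, we have $P(\omega)\le\mu(\tau)$. Given $V$, the sequences with $\prod_i\pi(\tau_i)<e^{-\sqrt k}\mu(\tau)$ have total probability at most $e^{-\sqrt k}$. This bounds the probability that (G1) fails.

**(G2)** $c\le\ell(\omega)$.

Fix distinct $i,j>s$, and condition on the number $D$ of elements $l\notin\{i,j\}$ with $R(i,l)\ne R(j,l)$. By exchangeability these elements form a uniform $D$-subset of $[k]\setminus\{i,j\}$. If $D\ge k^{3/4}$, this subset misses $[s]$ with probability at most $(1-s/k)^D\le e^{-\sqrt k}$. So, except with probability $\binom k2e^{-\sqrt k}$, any two elements with equal traces are close. Removing $\ell(\omega)$ elements then leaves distinct traces, which gives (G2).

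**(G3)** $\big|\frac1n\sum_i\ln y_i-\ln x\big|\le t$.

Given $V$, the $\ln y_i$ are i.i.d. in an interval of length $3\ln k$. By Hoeffding's inequality, (G3) fails with probability at most $2e^{-2n/\sqrt k}\le2e^{-\sqrt k}$.

The three failure probabilities sum to at most $k^2e^{-\sqrt k}$. Let $\mathcal E$ be the event that (G1)–(G3) hold and $P(\omega)\ge\theta_\lambda(\omega)$. It remains to show that $\Pr(\mathcal E\mid V)\le e^{-\lambda}$.

On $\mathcal E$, (G1), (G3) and $x\ge k^{-3}$ give

$$P(\omega)^{1/k}\le e^{1/\sqrt k}(e^tx)^{n/k}\le(1+O(t))\,x.$$

Hence on $\mathcal E$ the inequality

$$x\ge(1+\kappa/2)\,2^j\,\frac{2\lambda}{k^2}\tag{3}$$

holds for $j=\ell(\omega)$. If no integer $j\ge0$ satisfies (3), then $\Pr(\mathcal E\mid V)=0$. Otherwise let $L$ be the largest such integer. It is determined by $V$, and $L\le2\log_2k$. By (G2), we have $c\le L$ on $\mathcal E$.

Now apply the inequality of arithmetic and geometric means to the $y_i$ at the first occurrences of the distinct traces. Since all $y_i\le1$, on $\mathcal E$ we get

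$$\sigma+k^{-2}\ge(n-c)\Big(\prod_{i=s+1}^ky_i\Big)^{1/(n-c)}\ge(n-c)(e^{-t}x)^{n/(n-c)}\ge(1-O(t))\,kx.$$

By (3) we have $kx\ge1/k$, so the term $k^{-2}$ can be absorbed into the error. It follows that

$$\frac{(n-1)\sigma}2\ge(1-O(t))\frac{k^2x}2\ge2^L\lambda.$$

Lemma 1 below, applied conditionally on $V$, and Markov's inequality now give

$$\Pr(\mathcal E\mid V)\le z^{-L}\exp\big(-(1-z)2^L\lambda\big)\qquad(0<z\le1).$$

If $L=0$, letting $z\to0$ gives the bound $e^{-\lambda}$. If $L\ge1$, take $z=1/4$. Since $\frac342^L\ge1+L/2$ and $\lambda\ge\ln16$, the bound is at most $e^{-\lambda}(4e^{-\lambda/2})^L\le e^{-\lambda}$. $\square$

**Lemma 1.** *Let $\tau_1,\dots,\tau_n$ be i.i.d. with law $\pi$ on a finite set. Let $n-c$ be the number of distinct values, and let $\sigma=\pi(\{\tau_1,\dots,\tau_n\})$. For $0<z\le1$,*

$$E\big[z^c\,e^{(1-z)(n-1)\sigma/2}\big]\le1.$$

**Proof.** Let $h_i=\pi(\{\tau_1,\dots,\tau_{i-1}\})$, and let $c_i$ indicate that $\tau_i$ repeats an earlier value. Then $c=\sum_ic_i$, and

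$$E[z^{c_i}\mid\tau_1,\dots,\tau_{i-1}]=1-(1-z)h_i\le e^{-(1-z)h_i}.$$

With $Y=\sum_ih_i$, successive conditioning gives $E[z^ce^{(1-z)Y}]\le1$. Reading the sequence backwards gives the same bound for $Y'=\sum_i\pi(\{\tau_{i+1},\dots,\tau_n\})$, with the same $c$.

A value $v$ that occurs at position $i$ contributes at least $(n-i)\pi(v)$ to $Y$ and at least $(i-1)\pi(v)$ to $Y'$. So $Y+Y'\ge(n-1)\sigma$, and the claim follows from the Cauchy–Schwarz inequality. $\square$

### B.2 The Upper Bound

**Proof of the upper bound in Theorem 3.** Let $\ln16\le\lambda\le k^{1/4}$ and $\lambda'=(1+\kappa)\lambda$. Write an extendable $Q$ as a mixture $\sum_i\alpha_iP_i$ of domain sampling distributions.

Define $P_i^-(\omega)=P_i(\omega)$ if $P_i(\omega)<\theta_{\lambda'}(\omega)$, and $P_i^-(\omega)=0$ otherwise. Let $Q^-=\sum_i\alpha_iP_i^-$. By Proposition 1,

$$\sum_\omega\big(Q(\omega)-Q^-(\omega)\big)\le\epsilon e^{-\kappa\lambda}+k^2e^{-\sqrt k}\le(1-\kappa)\epsilon.\tag{4}$$

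The last step uses $\lambda>2$ and $\epsilon\ge e^{-k^{1/4}}$.

Put $\theta=\min(\theta_{\lambda'},1)$ and $T=\sum_\omega\theta(\omega)$. Draw $m$ indices independently with probabilities $\alpha_i$. Let $\hat Q$ and $\hat Q^-$ be the averages of the corresponding $P_i$ and $P_i^-$. Since $P_i^-\le\theta$, the variable $\hat Q^-(\omega)$ has mean $Q^-(\omega)$ and variance at most $\theta(\omega)Q(\omega)/m$. Therefore

$$E\sum_\omega|Q^-(\omega)-\hat Q^-(\omega)|\le\sum_\omega\sqrt{\theta(\omega)Q(\omega)/m}\le\sqrt{T/m}.\tag{5}$$

As $\hat Q\ge\hat Q^-$, we have $(Q-\hat Q)^+\le(Q-Q^-)+|Q^--\hat Q^-|$ pointwise. By (4) and (5), some outcome has $\|Q-\hat Q\|\le\epsilon$ when $m=\lceil T/(\kappa\epsilon)^2\rceil$.

It remains to bound $T$. Let $j^*=\lceil2\log_2k\rceil$ and $\theta^*=\big((1+\kappa)^2\,2\lambda/k^2\big)^k$. Since $\theta^*2^{kj^*}\ge1$, we have $\theta(\omega)\le\theta^*2^{k\min(\ell(\omega),j^*)}$. Lemma 2 below gives

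$$T\le\theta^*\sum_{j=0}^{j^*}2^{jk}\,|\{\omega:\ell(\omega)\ge j\}|\le w_k\Big(\frac{2\lambda}{k^2}\Big)^ke^{O(k^{4/5})}.$$

The factor $(\kappa\epsilon)^{-2}$ is $e^{O(k^{1/4})}$, so the bound on $m$ follows. $\square$

**Lemma 2.** *For $0\le j\le\lceil2\log_2k\rceil$, the fraction of $k$-worlds with $\ell(\omega)\ge j$ is at most $2^{-jk}e^{O(k^{3/4}\ln^2k)}$.*

**Proof.** Consider a smallest set that meets all close pairs. By minimality, each of its members is close to an element outside it. So if $\ell(\omega)\ge j$, there are a $j$-set $I$ and a map $\psi:I\to[k]\setminus I$ such that every $i\in I$ is close to $\psi(i)$. There are at most $k^{2j}$ choices of $(I,\psi)$.

Fix one choice and let $Y=[k]\setminus(I\cup\psi(I))$, so that $|Y|\ge k-2j$. In a uniformly random world, the bits $R(i,l)$ with $i\in I$ and $l\in Y$ are independent of each other and of all the bits $R(\psi(i'),l')$ with $i'\in I$ and $l'\in Y$.

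Each $i\in I$ must disagree with $\psi(i)$ on fewer than $k^{3/4}$ elements of $Y$. With $s=\lceil k^{3/4}\rceil$, there are at most $k^s$ possible sets of disagreements. The probability that this happens for all $i\in I$ is thus at most $(k^s2^{-(k-2j)})^j$. A union bound over $(I,\psi)$ completes the proof. $\square$

### B.3 The Lower Bound

**Proof of the lower bound in Theorem 3.** Let $k^{-1/4}\le\lambda\le k^{1/4}$, and set

$$N=\Big\lceil\frac{(1+\kappa)k^2}{2\lambda}\Big\rceil,\qquad\eta=e^{-k^{1/3}},\qquad M=\Big\lfloor\frac{\eta\,w_k}{N^k}\Big\rfloor,$$

$$n=k^3,\qquad u=\lceil k^{1/3}\rceil,\qquad k'=k-u.$$

Then $N\le k^{9/4}$, and so $N^k=w_k^{o(1)}$. Let $p$ be the probability that $k$ uniform draws from $[N]$ are distinct. Since $N-k\ge(1+\kappa/2)k^2/(2\lambda)$,

$$p\ge\exp\Big(-\frac{k^2}{2(N-k)}\Big)\ge\epsilon\,e^{\kappa\lambda/3}>\epsilon+9\eta.\tag{6}$$

The last step uses $\epsilon\kappa\lambda\ge e^{-k^{1/4}}k^{-1/2}$.

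*Step 1: choice of the worlds.* Let $H_1,\dots,H_M$ be independent uniformly random $N$-worlds. Let $A_j$ be the set of balanced $k$-worlds that embed in $H_j$, and put

$$A_j^*=A_j\setminus\bigcup_{i\ne j}A_i.$$

The sets $A_j^*$ are pairwise disjoint and closed under isomorphism. For each fixed $k$-world $\omega$,

$$\Pr(\omega\in A_j)\le N^k/w_k\le\eta/M.\tag{7}$$

We show that the following three properties hold together with positive probability.

- **(P1)** $\frac1M\sum_jB_{H_j}(A_j^*)\ge p-3\eta$.
- **(P2)** Every $n$-world $G$ satisfies $\sum_j\min\big(P^{(k)}(A_j\mid G),\eta^2\big)\le3\eta$.
- **(P3)** For all $i\ne j$, at most $k^{3k/2}$ worlds of size $k'$ embed in both $H_i$ and $H_j$.

**(P1):** Sample from the blow-up of the random world $H_j$, and condition on the $k$ draws being distinct. The resulting world is uniform and independent of the other $H_i$. It is unbalanced with probability at most $\eta$. By (7), it lies in some other $A_i$ with probability at most $\eta$. The average in (P1) therefore has expectation at least $p-2\eta$. As it is at most one, (P1) holds with probability at least $\eta$.

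**(P2):** Fix $G$ and let $X_j=\eta^{-2}\min(P^{(k)}(A_j\mid G),\eta^2)$. These variables are independent and lie in $[0,1]$. By (7), $\sum_jE[X_j]\le1/\eta$. From $E[e^{X_j}]\le\exp((e-1)E[X_j])$ and Markov's inequality we obtain

$$\Pr\Big(\sum_jX_j>3/\eta\Big)\le e^{(e-4)/\eta}\le e^{-1/\eta}.$$

Since $\ln w_n$ is polynomial in $k$, (P2) fails with probability at most $w_ne^{-1/\eta}=o(\eta)$.

**(P3):** Fix $i\neq j$ and condition on $H_i$. Let $\mathcal F$ be the family of $k'$-subsets of $[N]$ on which $H_j$ induces a world that embeds in $H_i$. Call a sequence of $k'$-subsets *scattered* if each has at least $k/5$ elements outside the union of its predecessors.

Fix a scattered sequence $S_1,\dots,S_7$. Given the subworld of $H_j$ on $S_1\cup\dots\cup S_{t-1}$, the subworld on $S_t$ is uniform among the extensions of a world on at most $4k/5$ elements. The number of these extensions is at least

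$$w_{k'}/w_{\lfloor4k/5\rfloor}=w_k^{1-(4/5)^a+o(1)}\ge w_k^{0.35}.$$

At most $N^k$ of them embed in $H_i$. There are at most $N^{7k}$ sequences, so $\mathcal F$ contains a scattered sequence of length seven with probability at most

$$\big(N^{2k}w_k^{-0.35}\big)^7\le w_k^{-2.4}.$$

Since $M^2\le w_k^2$, the probability that this happens for some pair $i\ne j$ is at most $w_k^{-0.4}=o(\eta)$.

Suppose it does not happen, and take a longest scattered sequence in $\mathcal F$. Its union has at most $6k$ elements, and every member of $\mathcal F$ has fewer than $k/5$ elements outside this union. Hence $|\mathcal F|\le2^{6k}(N+1)^{k/5}$. Each member accounts for at most $k!$ labeled worlds. The number of common worlds is thus at most $2^{7k}k^{0.45k}k^k\le k^{3k/2}$.

So (P1) has probability at least $\eta$, while (P2) and (P3) fail with probability $o(\eta)$. We fix worlds that satisfy all three and define

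$$Q=\frac1M\sum_{j=1}^MB_{H_j}.$$

*Step 2: one component covers few of the $A_j^*$.* We claim that for every AHK$^-$ model $\mathbf f$, with $P=\mathbf f\downarrow[k]$, there is a set $J\subseteq[M]$ such that

$$|J|\le2\eta^{-3}\qquad\text{and}\qquad\sum_{j\notin J}P(A_j^*)\le5\eta.\tag{8}$$

Let $P'=\mathbf f\downarrow[k']$, and let $C_j$ be the set of $k'$-worlds of redundancy zero that embed in $H_j$. Every $k'$-element subworld of a member of $A_j$ belongs to $C_j$, because any two of its elements are still distinguished by at least $0.3k-2-u\ge k^{3/4}$ others. Define

$$J=\{j:P'(C_j)>\eta^3\}.$$

Apply Proposition 1 to $P'$, with size $k'$ and parameter $k^{2/5}$. For worlds of redundancy zero the threshold is $k^{-(8/5-o(1))k}$. We split $C_i\cap C_j$ into the worlds above and below this threshold. By (P3), for $i\ne j$,

$$P'(C_i\cap C_j)\le e^{-k^{2/5}}+k^2e^{-\sqrt{k'}}+k^{3k/2}\,k^{-(8/5-o(1))k}\le\eta^7.$$

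If $J$ contained $h=\lceil2\eta^{-3}\rceil$ indices, Bonferroni's inequality would give the union of the corresponding $C_j$ a probability of at least $h\eta^3-h^2\eta^7>1$. This proves the first part of (8).

For the second part, draw $G$ from $\mathbf f\downarrow[n]$ and let $x_j=P^{(k)}(A_j^*\mid G)$. Then $E[x_j]=P(A_j^*)$. Every $x\ge0$ satisfies $x\le\min(x,\eta^2)+\eta^{-2}x^2$, so (P2) gives

$$\sum_{j\notin J}P(A_j^*)\le3\eta+\eta^{-2}\,E\sum_{j\notin J}x_j^2.\tag{9}$$

Let $I,I'$ be uniform $k$-subsets of $[n]$, independent of each other and of $G$. The expectation in (9) is the probability that both induce members of the same $A_j^*$, for some $j\notin J$. We distinguish two cases.

A large intersection is unlikely:

$$\Pr(|I\cap I'|\ge u)\le\binom ku(k/n)^u\le k^{-u}\le\eta^3.$$

Now fix $I,I'$ with $|I\cap I'|<u$, and choose a $k'$-subset $K\subseteq I'\setminus I$. If $I'$ induces a member of $A_j^*$, then $K$ induces a member of $C_j$. The subworlds on $I$ and $K$ are independent, because $\mathbf f$ is an AHK$^-$ model. For these $I,I'$, the probability in question is therefore at most

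$$\sum_{j\notin J}P(A_j^*)\,P'(C_j)\le\eta^3.$$

The expectation in (9) is thus at most $2\eta^3$, which proves (8).

*Step 3: a distinguishing query.* Let $Q'$ be a mixture of at most $\eta^4M/2$ domain sampling distributions. Let $J^*$ be the union of the sets $J$ of its components, so that $|J^*|\le\eta M$. Put

$$A=\bigcup_{j\notin J^*}A_j^*.$$

By (8), $Q'(A)\le5\eta$. By (P1),

$$Q(A)\ge\frac1M\sum_{j\notin J^*}B_{H_j}(A_j^*)\ge p-4\eta.$$

With (6) we get $\|Q-Q'\|\ge p-9\eta>\epsilon$. Since $N\le(1+2\kappa)k^2/(2\lambda)$, we conclude that

$$m_\epsilon(Q)>\frac{\eta^4M}2\ge\frac{\eta^5w_k}{4N^k}\ge w_k\Big(\frac{2\lambda}{k^2}\Big)^ke^{-O(k^{4/5})}.\qquad\square$$
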